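\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\col}{{\rm\bf col}}
\newcommand{\Axx}{A_{\rm\bf xx}}
\newcommand{\Axv}{A_{\rm\bf xv}}
\newcommand{\Azx}{A_{\rm\bf zx}}
\newcommand{\Azv}{A_{\rm\bf zv}}
\newcommand{\Cx}{C_{\rm\bf x}}
\newcommand{\Cv}{C_{\rm\bf v}}
\newcommand{\ddb}{\partial\bar\partial}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eop}{\hspace*{\fill}$\Diamond$\medskip}

\begin{document}

\title{\LARGE\bf Sharp Dependence of Network Observability/Controllability on Its Subsystem Types and Its Affine Rank Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper quantifies the affine rank condition of Zhou and Zhou for observability of a networked dynamic system (NDS). The NDS is assumed to be well-posed, with state space subsystems that are observable from their internal and external outputs together, as is necessary. The rank condition tells only whether a margin $\mu\in[0,1]$ is positive, and in general involves every complex number. It is proved that when $\mu>0$, the observability index is at most $\ell+f+\lfloor d/\mu^2\rfloor$, in which the integers $\ell$, $f$ and $d$ are computed from one copy of each subsystem type. The number of subsystems does not enter. For every $d\geq1$, equality holds for arbitrarily large networks. It is also proved that $f+\max\{1,5d/\varepsilon^2\}$ test points, selected from the types alone, determine $\mu$ within $\varepsilon$. For a fixed finite set of types, under bounded connections and uniform well-posedness, the discrete time observability Gramian is bounded below by a constant multiple of $\mu^{2f+4}e^{-\tau/\mu^2}$. The rate $\tau$ is given explicitly by the types, and is exact for networks of unit delays. A continuous time bound and a sharp lower bound on the number of sensors are obtained as well. Controllability is covered by duality.
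\end{abstract}

\section{Introduction}

A large networked dynamic system (NDS) is usually assembled from many copies of a few kinds of components. Its designer needs to know whether the states can be recovered from the measurements. The designer also needs to know how many samples this takes, how many sensors it requires, and how strongly measurement errors are amplified. Classical answers involve the state dimension of the whole NDS, and lose their content as the NDS grows.

The first question has been studied at the subsystem level. In \cite{zhou15}, observability is reduced to rank conditions at the transmission zeros of the subsystems, under a full normal rank assumption. Zhou and Zhou \cite[Theorem 3]{zz} remove this assumption. They show that a well-posed NDS is observable exactly when a matrix $X(\lambda)-\Phi Y(\lambda)$ has full column rank for all $\lambda$ in a set $\bf\Lambda$. Here $\Phi$ collects the subsystem parameters/connections, while $X(\lambda)$ and $Y(\lambda)$ are block diagonal. If the Kronecker canonical form (KCF) of some subsystem contains an $L$ block, as is typical for a subsystem without sensors, then $\bf\Lambda$ is the whole complex plane. The extension to descriptor subsystems in \cite{zhou20} has the same feature, and leaves a matrix polynomial to be examined through its Smith form. Other exact criteria are developed in \cite{fh15}. All these rank conditions give a yes or no answer.

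Quantitative results are mostly stated for lumped models. The distance to uncontrollability \cite{eising} is related to the controllability matrix in \cite{bl86}, through estimates that depend on the state dimension. Limitations on control energy are derived in \cite{pzb14,ols15}, and \cite{tp21} shows that the controllability index governs the difficulty of identification. For bounded Hilbert space operators, the Hautus condition implies exact controllability in finitely many steps \cite{kmr83,tak84}. Applied to direct sums, this theorem yields some dimension free bound for lumped models of bounded norm, but it provides no rate.

In this paper, the matrix of \cite{zz} is normalized, and the infimum $\mu$ of its smallest singular value is considered. The theorem of \cite{zz} then amounts to the equivalence between observability and $\mu>0$. For a well-posed NDS whose state space subsystems meet a necessary local observability condition, it is strengthened in three ways.
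\begin{itemize}
\item The observability index is at most $\ell+f+\lfloor d/\mu^2\rfloor\leq n_0/\mu^2$, in which $n_0$ is the total state dimension of \emph{one copy of each subsystem type}. Thus $n_0/\mu^2$ can replace the state dimension of the NDS in the Kalman rank test. No norm bound is assumed, and the first bound is attained.
\item The set $\bf\Lambda$ can be replaced by $O(\varepsilon^{-2})$ points that depend only on the types, at the price of an error $\varepsilon$ in $\mu$. The exponent $2$ cannot be lowered.
\item For a fixed finite set of types, bounded connections and uniform well-posedness, the observability Gramian has a lower bound that depends on the NDS only through $\mu$. In discrete time, its exponential rate is explicit, and is exact for unit delays.
\end{itemize}
These bounds appear to be new, while several of the tools are classical. The local decomposition comes from geometric control theory \cite{tsh01}. The margin is a pointwise angle between subspaces, as in \cite{qd92}. Reading Kronecker indices as degrees of vector bundles is due to Martin and Hermann \cite{mh78}, and dominating a curvature by the Laplacian of a scalar function is an idea from the corona problem \cite{tw09}. The count of test points uses Lelong's area inequality \cite{gh78}, and the extremal networks come from the simplest case of Bombieri's inequality \cite{bbem90}. The step that exploits the network structure is Lemma \ref{lem:net}. It bounds the curvature of the whole NDS by a maximum over its subsystems, in which repeated types count once.

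Section II describes the NDS and gives three lemmas. The index bound and the finite test are stated in Section III. Section IV applies the former to sensor/actuator placements, and Section V deals with Gramians. Section VI constructs the extremal networks, and Section VII concludes the paper. The longer proofs are collected in four appendices.

The following notation is used. FCR abbreviates full column rank, and $\col\{\cdot\}$ stacks its arguments. The superscripts $T$, $*$ and $\dagger$ denote the transpose, the conjugate transpose and the Moore--Penrose inverse. $\|\cdot\|$ is the Euclidean/spectral norm and $\|\cdot\|_F$ the Frobenius norm. All vector spaces are complex. A prime denotes the derivative with respect to $\lambda$, and $dS$ is the area element of $\mathbb C$. The Wirtinger derivatives are $\partial$ and $\bar\partial$, so that $4\ddb$ is the Laplacian. The constant $-\infty$ is regarded as subharmonic.

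\section{NDS Model and Some Preliminaries}

Consider an NDS $\bf\Sigma$ with $N$ subsystems. With its external inputs set to zero, it is described by real matrices as
\begin{equation}
\begin{bmatrix}\delta(x(t,i))\\ z(t,i)\\ y(t,i)\end{bmatrix}
=\begin{bmatrix}\Axx(i)&\Axv(i)\\ \Azx(i)&\Azv(i)\\ \Cx(i)&\Cv(i)\end{bmatrix}
\begin{bmatrix}x(t,i)\\ v(t,i)\end{bmatrix},\quad 1\leq i\leq N,
\qquad v(t)=\Phi z(t).
\label{eq:model}
\end{equation}
Here $\delta$ is the time derivative or the forward shift, $x$ is the state, $y$ is the external output, and $v$ and $z$ are the internal input and output. A vector without the index $i$ is stacked over the subsystems, and a subsystem matrix without it is block diagonal. The dimension of $x(t)$ is $M_{\rm\bf x}\geq1$.

The partitioned matrix in (\ref{eq:model}) is called the \emph{type} of the $i$-th subsystem. A \emph{library} $\cal L$ is a finite set of types that includes all those in $\bf\Sigma$. Every NDS has one. It is shown in \cite[Section III]{zz} that parameters entering a subsystem through a linear fractional transformation can be moved into the connection matrix. The matrix $\Phi$ above is this augmented matrix, written $\bar\Phi$ there. Hence subsystems that differ only in such parameters have the same type.

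Two assumptions are in force throughout.
\begin{itemize}
\item[A1)] The NDS is well-posed, that is, $I-\Phi\Azv$ is invertible.
\item[A2)] For each type in $\cal L$, the pair $(\Axx,\col\{\Azx,\Cx\})$ is observable.
\end{itemize}
An NDS with a subsystem violating A2 is unobservable for every $\Phi$, so that A2 discards only a trivial case.

Write $\xi=\col\{x,v\}$. For a single type, as well as for the whole NDS, define
\[
E=[I\;\;0],\quad G=[\Axx\;\;\Axv],\quad H=[\Cx\;\;\Cv],\quad
W=\begin{bmatrix}0&I\\ \Azx&\Azv\end{bmatrix},\quad
{\cal Z}(\lambda)=\ker\begin{bmatrix}\lambda E-G\\ H\end{bmatrix}.
\]
Thus $W\xi=\col\{v,z\}$. By the PBH test, A2 says that $W$ is injective on every ${\cal Z}(\lambda)$. For the whole NDS, put
\[
Q=(I+\Phi\Phi^T)^{-1/2}[I\;\;-\!\Phi],\qquad
J=\col\{I,\,(I-\Phi\Azv)^{-1}\Phi\Azx\},\qquad A=GJ,\qquad C=HJ.
\]
Then $QQ^*=I$, and $QW\xi=0$ if and only if $\xi=JE\xi$. The lumped model is $\delta(x)=Ax$, $y=Cx$. Its \emph{observability index} $\nu$ is the least $k$ for which $\col\{C,CA,\dots,CA^{k-1}\}$ is of FCR.

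\begin{definition}
Select an orthonormal basis of $W{\cal Z}(\lambda)$ subsystem by subsystem, and write it as $\col\{X(\lambda),Y(\lambda)\}$ with $X(\lambda)$ and $Y(\lambda)$ block diagonal. Define
\begin{equation}
\mu(\lambda)=\sigma_{\min}\!\left((I+\Phi\Phi^T)^{-1/2}\,[X(\lambda)-\Phi Y(\lambda)]\right),\qquad
\mu=\inf_{\lambda\in\mathbb C}\mu(\lambda),
\label{eq:mu}
\end{equation}
with $\mu(\lambda)=1$ when ${\cal Z}(\lambda)=0$. The number $\mu\in[0,1]$ is called the \emph{margin} of $\bf\Sigma$.
\end{definition}

Up to the choice of basis, $X(\lambda)$ and $Y(\lambda)$ are the matrices of \cite[Theorem 3]{zz}. Geometrically, $\mu(\lambda)$ is the sine of the smallest angle between $W{\cal Z}(\lambda)$ and the subspace $v=\Phi z$. In particular,
\begin{equation}
\|QW\xi\|\geq\mu(\lambda)\|W\xi\|,\qquad \xi\in{\cal Z}(\lambda).
\label{eq:angle}
\end{equation}

Some standard objects \cite[Chapter 7]{tsh01} are now attached to each type $\omega\in\cal L$. Let ${\cal V}_0$ be its state space, and let
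\[
{\cal V}_{k+1}=\{E\xi:\;G\xi\in{\cal V}_k,\;H\xi=0\}.
\]
These subspaces decrease strictly until they reach a limit $\cal V$, after $\ell_\omega$ steps. Choose $F$ such that $A_F=\Axx+\Axv F$ leaves $\cal V$ invariant and $(\Cx+\Cv F){\cal V}=0$. Let ${\cal U}=\{u:\Axv u\in{\cal V},\,\Cv u=0\}$, let $\cal R$ be the smallest $A_F$-invariant subspace containing $\Axv\cal U$, and put
\[
{\cal S}=\{\col\{x,Fx+u\}:\;x\in{\cal R},\;u\in{\cal U}\}.
\]
Let $d_\omega=\dim\cal R$, and let $\chi_\omega$ be the minimal polynomial of $A_F$ on ${\cal V}/{\cal R}$. For the library, define
\begin{equation}
\ell=\max_{\omega\in\cal L}\ell_\omega,\qquad
\chi(\lambda)=\mathop{\rm lcm}_{\omega\in\cal L}\chi_\omega(\lambda)=\sum_{s=0}^f\chi^{[s]}\lambda^s,\qquad
d=\sum_{\omega\in\cal L}d_\omega,
\label{eq:lfd}
\end{equation}
in which $\chi$ is monic of degree $f$. Let $n_0$ be the sum of the state dimensions of the types in $\cal L$. In the KCF used in \cite{zz}, $d_\omega$ is the sum of the indices of the $L$ blocks, and the roots of $\chi_\omega$ are the eigenvalues of the $H$ and $K$ blocks.

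A sequence $(\xi_j)$ is called a \emph{path} if $E\xi_{j+1}=G\xi_j$ for consecutive indices, and $E\xi_j$ is called its state at time $j$. This is an algebraic notion, and is used in continuous time too. The next lemma gathers known facts.

\begin{lemma}\label{lem:loc}
It holds that $\ell+f+d\leq n_0$. Moreover, each type has the following properties.
\begin{itemize}
\item[a)] Let $\xi_0,\dots,\xi_{\ell+f}$ be a path and $\hat\xi=\sum_s\chi^{[s]}\xi_s$. If $H\xi_j=0$ for $j<\ell+f$, then $E\hat\xi\in\cal R$. If also $H\xi_{\ell+f}=0$, then $\hat\xi\in\cal S$.
\item[b)] Any state in $\cal R$ can be joined to any other by a finite path in $\cal S$.
\item[c)] For every $\lambda$, $\lambda E-G$ maps $\cal S$ onto $\cal R$. Its kernel in $\cal S$ is the range of a matrix polynomial $\Upsilon_\omega(\lambda)$, which is of FCR everywhere and has column degrees summing to $d_\omega$. This kernel is contained in ${\cal Z}(\lambda)$, with equality if $\chi(\lambda)\neq0$.
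\end{itemize}
\end{lemma}

\pf The first claim follows from $\ell_\omega\leq{\rm codim}\,\cal V$ and $\deg\chi_\omega\leq\dim{\cal V}/{\cal R}$. Note next that if $\xi=\col\{x,v\}$ satisfies $x\in\cal V$, $G\xi\in\cal V$ and $H\xi=0$, then $v-Fx\in\cal U$, and so $G\xi\equiv A_Fx$ modulo $\cal R$.

In a), $E\xi_j\in{\cal V}_{\ell+f-j}=\cal V$ for $j\leq f$. The observation applies to $\xi_0,\dots,\xi_{f-1}$ and gives $E\hat\xi\equiv\chi(A_F)E\xi_0\equiv0$ modulo $\cal R$. Under the additional hypothesis it also applies to $\xi_f$, whence $\hat\xi\in\cal S$.

The pair $(A_F|_{\cal R},\Axv|_{\cal U})$ is controllable, which gives b) and the surjectivity in c). In its Brunovsk\'y coordinates, a chain of length $k\geq0$ contributes the column $\col\{1,\lambda,\dots,\lambda^k\}$ to the kernel. This gives $\Upsilon_\omega$. The inclusion holds because $H{\cal S}=0$. Finally, if $\xi\in{\cal Z}(\lambda)$, then $x\in{\cal V}_k$ for all $k$ by induction. Hence $v-Fx\in\cal U$ and $(\lambda I-A_F)x\in\cal R$, so that $x\in\cal R$ when $\chi(\lambda)\neq0$.\eop

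For the whole NDS, $\cal R$, $\cal S$ and $\Upsilon(\lambda)$ denote the direct sums over the $N$ subsystems. By A2, the matrix $\Gamma_\omega=W\Upsilon_\omega$ of each type is of FCR everywhere. Define the \emph{curvature} of the library as
\begin{equation}
\kappa(\lambda)=\max_{\omega\in\cal L}\left\|(I-\Gamma_\omega\Gamma_\omega^\dagger)\,\Gamma_\omega'\,\Gamma_\omega^\dagger\right\|^2 .
\label{eq:kappa}
\end{equation}
A type whose $\Gamma_\omega$ has no columns contributes zero. A type without external outputs that minimally realizes a scalar transfer function $g$ from $v$ to $z$ contributes $|g'|^2/(1+|g|^2)^2$.

The following two lemmas are proved in Appendix A. The first is a form of the classical curvature inequality for holomorphic bundles \cite{gh78}.

\begin{lemma}\label{lem:curv}
Let $\Psi(\lambda)$ be a matrix polynomial of FCR everywhere, $\Pi=I-\Psi\Psi^\dagger$, and $a(\lambda)$ a vector polynomial. Let $\psi$ be a continuous real function on a domain, with $\ddb\psi\geq\|\Pi\Psi'\Psi^\dagger\|^2$ in the sense of distributions. Then $\log\|\Pi a\|^2+\psi$ is subharmonic on this domain.
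\end{lemma}

\begin{lemma}\label{lem:net}
The curvature satisfies $\pi^{-1}\int_{\mathbb C}\kappa\,dS\leq d$. If $\mu>0$, then $\Psi=QW\Upsilon$ is of FCR everywhere, and with $\Pi=I-\Psi\Psi^\dagger$,
\[
\|\Pi\Psi'\Psi^\dagger\|^2\leq\kappa(\lambda)/\mu(\lambda)^2,\qquad\lambda\in\mathbb C.
\]
\end{lemma}

\section{Observability and Controllability Margins of an NDS}

The main result is as follows. Its first sentence is essentially \cite[Theorem 3]{zz}, and the inequalities are the improvement. The proof is given in Appendix B.

\begin{theorem}\label{th:index}
Under A1 and A2, the NDS $\bf\Sigma$ is observable if and only if $\mu>0$. In this case,
\begin{equation}
\nu\;\leq\;\ell+f+\left\lfloor\frac1\pi\int_{\mathbb C}\frac{\kappa(\lambda)}{\mu(\lambda)^2}\,dS\right\rfloor
\;\leq\;\ell+f+\left\lfloor\frac d{\mu^2}\right\rfloor\;\leq\;\frac{n_0}{\mu^2}.
\label{eq:index}
\end{equation}
\end{theorem}

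Section VI shows that for every $d\geq1$, the first two inequalities are equalities for arbitrarily large networks.

\begin{remark}
The Cayley--Hamilton theorem gives $\nu\leq M_{\rm\bf x}$, which grows with $N$. In (\ref{eq:index}), the size, topology and parameters of the NDS act only through the margin. For example, take an NDS made of one type of order $4$, with $\mu\geq0.2$. In discrete time, its state is determined by $100$ output samples, however many subsystems it has.
\end{remark}

\begin{remark}
When all subsystems have different types, $d$ may grow with $N$, but the integral need not. Consider subsystems $b_i/(\lambda+a_i)$ with arbitrary $a_i,b_i\in[1,2]$ and no external outputs, together with stateless sensors $y=v$. Then $\ell=f=0$ and $\kappa=\max_i b_i^2/(|\lambda+a_i|^2+b_i^2)^2$. This is at most an absolute constant times $(1+|\lambda|^2)^{-2}$, so that $\nu\mu^2$ is bounded by an absolute constant.
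\end{remark}

The definition of $\mu$ involves all complex numbers. The next theorem, proved in Appendix C, reduces them to a finite set that can be prepared before the NDS is designed.

\begin{theorem}\label{th:grid}
Let $\cal L$ satisfy A2 and let $0<\varepsilon\leq1$. There is a set ${\bf\Lambda}_\varepsilon\subset\mathbb C$, depending only on $\cal L$ and $\varepsilon$, with
\[
|{\bf\Lambda}_\varepsilon|\leq f+\max\{1,\,5d/\varepsilon^2\},
\]
such that every well-posed NDS built from $\cal L$ satisfies
\begin{equation}
\mu_\varepsilon-\varepsilon\leq\mu\leq\mu_\varepsilon,\qquad\text{in which}\quad
\mu_\varepsilon=\min_{\lambda\in{\bf\Lambda}_\varepsilon}\mu(\lambda).
\label{eq:grid}
\end{equation}
In particular, the NDS is observable if and only if $\mu_\varepsilon>\varepsilon$ for some $\varepsilon$.
\end{theorem}

\begin{remark}
The test matrices are those of \cite{zz}, with the same dimensions and the same affine dependence on $\Phi$, up to the common left factor in (\ref{eq:mu}). The blocks of $X(\lambda)$ and $Y(\lambda)$ are computed once per type. The outcome $\mu_\varepsilon>\varepsilon$ certifies observability, together with $\nu\leq\ell+f+d/(\mu_\varepsilon-\varepsilon)^2$. The opposite outcome certifies $\mu\leq\varepsilon$, but does not certify unobservability.
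\end{remark}

\begin{remark}\label{rem:dual}
Let external inputs enter $\delta(x)$ and $z$ through $B_{\rm\bf x}$ and $B_{\rm\bf z}$. The dual NDS has the form (\ref{eq:model}), with $\Axx,\Axv,\Azx,\Azv,\Cx,\Cv,\Phi$ replaced by $\Axx^T,\Azx^T,\Axv^T,\Azv^T,B_{\rm\bf x}^T,B_{\rm\bf z}^T,\Phi^T$. Applied to it, each result of this paper becomes one on controllability.
\end{remark}

\section{Requirements on Sensor/Actuator Placements}

One sensor can make an arbitrarily large NDS pass the rank test. Keeping a prescribed margin, however, takes a fixed proportion of sensors.

\begin{corollary}\label{cor:sensor}
Under A1 and A2, an observable NDS satisfies
\begin{equation}
{\rm rank}\,C\;\geq\;\frac{M_{\rm\bf x}}{\ell+f+\lfloor d/\mu^2\rfloor}\;\geq\;\frac{\mu^2}{n_0}\,M_{\rm\bf x}.
\label{eq:sensor}
\end{equation}
\end{corollary}

\pf The matrix $\col\{C,\dots,CA^{\nu-1}\}$ has rank $M_{\rm\bf x}$, and each of its $\nu$ blocks has rank at most ${\rm rank}\,C$. Now apply (\ref{eq:index}).\eop

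Hence, with $p$ scalar sensors, no choice of parameters or connections gives a margin above $\sqrt{n_0p/M_{\rm\bf x}}$. By Remark \ref{rem:dual}, the same restriction holds for actuators.

\section{Extensions to Observability Gramians}

This section turns to the amplification of measurement errors. For a horizon $T$, let
\[
\gamma_T=\inf_{\|x\|=1}\sum_{0\leq j<T}\|CA^jx\|^2\quad\text{(discrete time)},\qquad
\gamma_T=\inf_{\|x\|=1}\int_0^T\|Ce^{tA}x\|^2dt\quad\text{(continuous time)}.
\]
For finite $T$, this is the smallest eigenvalue of the observability Gramian. A normalization is now imposed. For some $\rho\geq1$, it is assumed that
\begin{equation}
\|\Phi\|\leq\rho,\qquad\|(I-\Phi\Azv)^{-1}\|\leq\rho .
\label{eq:rho}
\end{equation}
The letter $c$ denotes positive constants that depend only on $\cal L$ and $\rho$, and may differ between occurrences. For $r>0$, define the Green potential of $\kappa$ on the disc $|\lambda|\leq r$, and its maximum, by
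\begin{equation}
\varphi_r(\lambda)=\frac1\pi\int_{|s|<r}\log\left|\frac{r^2-\bar s\lambda}{r(\lambda-s)}\right|^2\kappa(s)\,dS(s),\qquad
\tau(r)=\max_{|\lambda|\leq r}\varphi_r(\lambda).
\label{eq:tau}
\end{equation}
These depend on the library alone. The next theorem is proved in Appendix D.

\begin{theorem}\label{th:gram}
Assume A1, A2, (\ref{eq:rho}) and $\mu>0$. For each $r>0$, there is a constant $c_r$, depending only on $\cal L$, $\rho$ and $r$, such that for all $x$,
\begin{equation}
\|x\|^2\leq c_r\,\mu^{-2f-4}\,e^{\tau(r)/\mu^2}\sum_{j\geq0}r^{-2j}\|CA^jx\|^2 .
\label{eq:gram}
\end{equation}
Moreover, the following estimates hold.
\begin{itemize}
\item[a)] In discrete time, $\gamma_\infty\geq c^{-1}\mu^{2f+4}e^{-\tau(1)/\mu^2}$, and $\gamma_T\geq e^{-c/\mu^2}$ whenever $T\geq c/\mu^2$.
\item[b)] In continuous time, $\gamma_T\geq\exp\left\{-c\mu^{-2}\log\left(2+\mu^{-2}T^{-1}\right)\right\}$ for every $T>0$.
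\item[c)] In both cases, $\gamma_T\leq c\,e^{cT}\mu^2$ for every finite $T$.
\end{itemize}
\end{theorem}

\begin{remark}
It is argued informally in \cite{zz} that $L$ blocks make observability harder to achieve. Theorems \ref{th:index} and \ref{th:gram} measure this effect. Without $L$ blocks of positive index, $d=0$ and $\tau(r)=0$. Then $\nu\leq\ell+f$, and the factor in (\ref{eq:gram}) is polynomial in $1/\mu$. With such blocks, Section VI shows that $\nu$ can grow like $\mu^{-2}$, and $1/\gamma_\infty$ exponentially in $\mu^{-2}$. Subsystem zeros, whatever their multiplicities, affect only the polynomial factor in (\ref{eq:gram}).
\end{remark}

Parts a)--c) immediately give a version of the rank condition for growing networks. It is a network counterpart of the qualitative operator theorem in \cite{kmr83,tak84}.

\begin{corollary}
Consider a family of NDSs with a common library, satisfying A1, A2 and (\ref{eq:rho}) with a common $\rho$. Then $\gamma_T$ is bounded away from zero on the family for some finite $T$, if and only if $\mu$ is.
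\end{corollary}

\section{An Extremal Example}

Let $g(\lambda)$ be any strictly proper real scalar transfer function of McMillan degree $d\geq1$. Form a library with two types. The first is a minimal realization of $z=gv$ without external outputs. The second is a stateless sensor $y=v$ without internal outputs. Then A2 holds, $\ell=f=0$, and $d$ agrees with (\ref{eq:lfd}).

Given integers $1\leq k\leq n$ and a gain $h>0$, connect $k$ copies of the first type and one sensor in a chain,
\begin{equation}
v_1=0,\qquad v_{j+1}=\sqrt{\frac j{n-j}}\;z_j\quad(1\leq j<k),\qquad v_{\rm sensor}=h\,z_k .
\label{eq:chain}
\end{equation}
As $\Azv=0$, this NDS is well-posed. For the sensor, ${\cal Z}(\lambda)=0$. For the first type, $W{\cal Z}(\lambda)$ is spanned by a unit vector $\col\{\alpha,\beta\}$. The matrix $\Phi\Phi^T$ is diagonal. Hence the matrix in (\ref{eq:mu}) maps $\eta\in\mathbb C^k$ to the vector with entries
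\[
\frac{\sqrt{n-j}\,\alpha\eta_{j+1}-\sqrt j\,\beta\eta_j}{\sqrt n}\quad(0\leq j<k),\qquad -\frac{h\beta\eta_k}{\sqrt{1+h^2}},
\]
in which $\eta_j=0$ for $j\notin\{1,\dots,k\}$. The following identity, which underlies Bombieri's inequality for a linear factor \cite{bbem90}, is now used:
\[
\sum_{j=0}^n\left|\sqrt{n-j}\,\alpha\eta_{j+1}-\sqrt j\,\beta\eta_j\right|^2
=\|\eta\|^2+\sum_{j=1}^{n-1}\left|\sqrt j\,\bar\beta\eta_{j+1}-\sqrt{n-j}\,\bar\alpha\eta_j\right|^2 .
\]
Indeed, the cross terms agree, and $|\eta_j|^2$ has the coefficient $(n-j+1)|\alpha|^2+j|\beta|^2$ on both sides. On the left, the term $j=k$ equals $k|\beta\eta_k|^2$ and the later terms vanish. Therefore
\begin{equation}
\mu^2\geq\min\left\{\frac1n,\;\frac{h^2}{k(1+h^2)}\right\}.
\label{eq:chainmu}
\end{equation}
The chain is thus observable. As it has one output, $\nu=M_{\rm\bf x}=kd$.

\emph{The index and the sensor number.} Take $k=n$ and $h^2>nd$. Then (\ref{eq:chainmu}) gives $d/\mu^2\leq nd(1+h^{-2})<nd+1$. Together with Theorem \ref{th:index}, this yields
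\[
\nu=nd=\ell+f+\lfloor d/\mu^2\rfloor .
\]
So the first two inequalities of (\ref{eq:index}) are equalities, for every such $g$ and every $n$. Any number of disjoint copies of this chain has the same margin, and gives equality in the first inequality of (\ref{eq:sensor}).

\emph{The discrete time Gramian.} Take the unit delay $g=1/\lambda$ with $z=x$. Here $\kappa=(1+|\lambda|^2)^{-2}$, so that $\varphi_1=\log2-\log(1+|\lambda|^2)$ and $\tau(1)=\log2$. Take $n=2k$ and $h=1$. Then (\ref{eq:rho}) holds with $\rho=1$, and $k\leq\mu^{-2}\leq2k$ by (\ref{eq:index}) and (\ref{eq:chainmu}). A unit initial state in the first subsystem produces the output energy
\[
\prod_{j=1}^{k-1}\frac j{2k-j}=2\binom{2k}k^{-1}\leq4\sqrt k\,4^{-k}.
\]
Combining this with Theorem \ref{th:gram} gives
\[
c^{-1}\mu^4\,2^{-1/\mu^2}\;\leq\;\gamma_\infty\;\leq\;4\mu^{-1}\,2^{-1/\mu^2}.
\]
Since $\mu\to0$ as $k\to\infty$, the rate $\tau(1)$ is exact for this library.

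\emph{The continuous time Gramian.} Keep $n=2k$ and $h=1$, and take $g=1/(\lambda+1)$ with $z=x$. The same initial state gives an output proportional to $t^{k-1}e^{-t}/(k-1)!$. This function lies in $[0,1]$, and its integral over $[0,T]$ is at most $\min\{1,T^k/k!\}$. Hence, for $k\geq3$ and all $T>0$,
\[
\gamma_T\leq4\sqrt k\,4^{-k}\min\{1,(eT/k)^k\}\leq(2+k/T)^{-k/3}.
\]
As $k\geq\mu^{-2}/2$, part b) of Theorem \ref{th:gram} is optimal for this library, up to the value of $c$.

\emph{The number of test points.} Connect two subsystems $g=1/\lambda$, without a sensor, by $\Phi=\left[\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right]$, and put $s=a+{\rm i}b$. This NDS is unobservable, and
\[
\mu(\lambda)=\frac{\min\{|\lambda-s|,|\bar\lambda-s|\}}{\sqrt{(1+|\lambda|^2)(1+|s|^2)}} .
\]
If a set ${\bf\Lambda}_\varepsilon$ satisfies (\ref{eq:grid}) for all $s$, then the closed chordal discs of radius $\varepsilon$ about its points and their conjugates cover $\mathbb C$. Each disc occupies the fraction $\varepsilon^2$ of the Riemann sphere. Thus $|{\bf\Lambda}_\varepsilon|\geq1/(2\varepsilon^2)$, and the exponent in Theorem \ref{th:grid} is optimal.

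\section{Concluding Remarks}

For a well-posed NDS with state space subsystems, the margin of the affine rank condition has been shown to bound the observability index and the number of sensors, through constants computed from one copy of each type. Both bounds are attained. The margin can be approximated at finitely many points that do not depend on the connections. Under (\ref{eq:rho}), it also bounds the Gramian uniformly in the network size.

Some issues are not settled here. Descriptor subsystems have not been treated. The rate $\tau(1)$ has been proved exact only for unit delays, and the power of $\mu$ in (\ref{eq:gram}) is not claimed to be optimal.

\appendices

\section{Proofs of Lemmas \ref{lem:curv} and \ref{lem:net}}

For any matrix polynomial $\Psi$ of FCR near a point, $\partial\log\det(\Psi^*\Psi)={\rm tr}(\Psi^\dagger\Psi')$. Differentiating $\Psi^\dagger=(\Psi^*\Psi)^{-1}\Psi^*$ then gives
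\begin{equation}
\bar\partial\Psi^\dagger=(\Psi^*\Psi)^{-1}(\Psi')^*\Pi,\qquad
\ddb\log\det(\Psi^*\Psi)=\|\Pi\Psi'\Psi^\dagger\|_F^2 .
\label{eq:logdet}
\end{equation}

\subsection{Proof of Lemma \ref{lem:curv}}

Near a point with $\Pi a\neq0$, the matrix $\Psi_1=[\Psi\;\;a]$ is of FCR, and $\|\Pi a\|^2=\det(\Psi_1^*\Psi_1)/\det(\Psi^*\Psi)$. Put $\Pi_1=I-\Psi_1\Psi_1^\dagger$ and $u=\Pi a/\|\Pi a\|$, so that $\Pi=\Pi_1+uu^*$. Since $\Psi_1^\dagger\Psi=\col\{I,0\}$,
\[
(\Pi_1\Psi_1'\Psi_1^\dagger)\,\Psi\Psi^\dagger=\Pi_1\Psi'\Psi^\dagger .
\]
The orthogonal projector $\Psi\Psi^\dagger$ does not increase the Frobenius norm. Applying (\ref{eq:logdet}) to $\Psi_1$ and $\Psi$ therefore yields
\[
\ddb\log\|\Pi a\|^2\geq\|\Pi_1\Psi'\Psi^\dagger\|_F^2-\|\Pi\Psi'\Psi^\dagger\|_F^2
=-\|u^*\Pi\Psi'\Psi^\dagger\|^2\geq-\|\Pi\Psi'\Psi^\dagger\|^2 .
\]
Thus $\log\|\Pi a\|^2+\psi$ is subharmonic where $\Pi a\neq0$. It is upper semicontinuous everywhere. At the remaining points it equals $-\infty$, and the sub-mean value inequality is trivial.\eop

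\subsection{Proof of Lemma \ref{lem:net}}

Let $p_\omega(\lambda)$ be the vector of maximal minors of $\Gamma_\omega(\lambda)$, with $p_\omega=1$ if there are no columns. It never vanishes and has degree at most $d_\omega$. By the Cauchy--Binet formula, $\|p_\omega\|^2=\det(\Gamma_\omega^*\Gamma_\omega)$. Hence (\ref{eq:logdet}) gives $\kappa\leq\sum_\omega\ddb\log\|p_\omega\|^2$. For any vector polynomial $p$ without zeros, Green's formula on large discs gives
\begin{equation}
\frac1\pi\int_{\mathbb C}\ddb\log\|p\|^2\,dS=\deg p .
\label{eq:degree}
\end{equation}
This proves the first claim.

Put $\Gamma=W\Upsilon$, so that $\Psi=Q\Gamma$. By (\ref{eq:angle}), $\|\Psi\eta\|\geq\mu(\lambda)\|\Gamma\eta\|$ for all $\eta$. Hence $\Psi$ is of FCR and $\|\Gamma\Psi^\dagger\|\leq1/\mu(\lambda)$. As $\Pi Q\Gamma=0$ and $\Gamma^\dagger\Gamma=I$,
\[
\Pi\Psi'\Psi^\dagger=\Pi Q\cdot\left[(I-\Gamma\Gamma^\dagger)\Gamma'\Gamma^\dagger\right]\cdot\Gamma\Psi^\dagger .
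\]
The first factor has norm at most one. After a permutation of coordinates, the second is block diagonal, with blocks among the matrices in (\ref{eq:kappa}). Its norm is therefore at most $\sqrt{\kappa(\lambda)}$.\eop

\section{Proof of Theorem \ref{th:index}}

\emph{Step 1: the equivalence.} A nonzero $\xi\in{\cal Z}(\lambda)$ satisfies $QW\xi=0$ exactly when $\xi=Jx$ with $x\neq0$, $Ax=\lambda x$ and $Cx=0$. By A2 and the PBH test, $\bf\Sigma$ is therefore observable if and only if $\mu(\lambda)>0$ for every $\lambda$. This is the theorem of \cite{zz}, and shows that $\mu>0$ is sufficient.

Suppose that $\mu=0$. Then there are $\lambda_k$ and unit vectors $\xi_k\in{\cal Z}(\lambda_k)$ converging to some $\xi$ with $QW\xi=0$. Thus $\xi=JE\xi$ and $E\xi\neq0$. From $\lambda_kE\xi_k=G\xi_k$, the sequence $\lambda_k$ is bounded. For any limit point $\lambda$, one has $\xi\in{\cal Z}(\lambda)$. So $\bf\Sigma$ is unobservable.

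\emph{Step 2: a finitely supported path.} Now let $\mu>0$, and put
\[
w(\lambda)=\frac{\kappa(\lambda)}{\mu(\lambda)^2},\qquad m=\frac1\pi\int_{\mathbb C}w\,dS,\qquad q=\lfloor m\rfloor .
\]
The function $w$ is locally bounded, and is continuous except at the roots of $\chi$. Lemma \ref{lem:net} gives $m\leq d/\mu^2$. Together with Lemma \ref{lem:loc} and $\mu\leq1$, this proves the last two inequalities of (\ref{eq:index}). For the first, assume that $CA^jx=0$ for $0\leq j<\ell+f+q$. It must be shown that $x=0$.

Apply Lemma \ref{lem:loc}a) in each subsystem to the shifts of the path $(JA^jx)$. It shows that
\[
JA^j\chi(A)x\in{\cal S}\quad(0\leq j<q),\qquad A^j\chi(A)x\in{\cal R}\quad(0\leq j\leq q).
\]
By Lemma \ref{lem:loc}b), the state $\chi(A)x$ can be reached from zero within $\cal S$, and the state $A^q\chi(A)x$ can be driven to zero within $\cal S$. Hence there is a finitely supported path $(\xi_j)_{j\in\mathbb Z}$ in $\cal S$ with $E\xi_0=\chi(A)x$ and $\xi_j=JA^j\chi(A)x$ for $0\leq j<q$. In particular, $QW\xi_j=0$ for $0\leq j<q$. Define
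\[
\zeta(\lambda)=\sum_{j\in\mathbb Z}\xi_j\lambda^{-j-1},\qquad a(\lambda)=\sum_{j<0}QW\xi_j\lambda^{-j-1}.
\]
Then $a$ is a polynomial, and $QW\zeta=a+O(|\lambda|^{-q-1})$ as $\lambda\to\infty$.

The path property is equivalent to $(\lambda E-G)\zeta=0$. By Lemma \ref{lem:loc}c), $\zeta(\lambda)$ lies in the range of $\Upsilon(\lambda)$ for $\lambda\neq0$. With $\Psi$ and $\Pi$ as in Lemma \ref{lem:net}, this gives $\Pi QW\zeta=0$. Consequently,
\begin{equation}
\|\Pi a\|=O(|\lambda|^{-q-1}),\qquad\lambda\to\infty .
\label{eq:decay}
\end{equation}

\emph{Step 3: the maximum principle.} Define
\[
\psi(\lambda)=\frac1\pi\int_{\mathbb C}\log\frac{|\lambda-s|^2}{1+|s|^2}\;w(s)\,dS(s).
\]
As $w$ is locally bounded and integrable, $\psi$ is continuous and $\ddb\psi=w$. From $|\lambda-s|^2\leq(1+|\lambda|^2)(1+|s|^2)$, it follows that $\psi\leq m\log(1+|\lambda|^2)$.

By Lemmas \ref{lem:curv} and \ref{lem:net}, $\log\|\Pi a\|^2+\psi$ is subharmonic on $\mathbb C$. By (\ref{eq:decay}), it is at most $2(m-q-1)\log|\lambda|+O(1)$ for large $\lambda$. This tends to $-\infty$, because $m<q+1$. The maximum principle forces $\Pi a\equiv0$.

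\emph{Step 4: conclusion.} Being of FCR everywhere, $\Psi$ has a polynomial left inverse. Hence $a=\Psi\eta$ for a vector polynomial $\eta$. Write
\[
\zeta-\Upsilon\eta=\sum_{j\in\mathbb Z}\tilde\xi_j\lambda^{-j-1}.
\]
This Laurent polynomial is annihilated by $\lambda E-G$, so that $(\tilde\xi_j)$ is a finitely supported path. Moreover, $\tilde\xi_j=\xi_j$ for $j\geq0$, while $QW\tilde\xi_j=0$ for $j<0$. The latter gives $E\tilde\xi_{j+1}=AE\tilde\xi_j$ for $j<0$. As the path vanishes in the far past, $\chi(A)x=E\tilde\xi_0=0$.

Since $\chi$ is monic of degree $f$ and $CA^jx=0$ for $j<f$, it follows that $CA^jx=0$ for all $j$. Observability gives $x=0$.\eop

\section{Proof of Theorem \ref{th:grid}}

Let $p=\bigotimes_{\omega\in\cal L}p_\omega$, with $p_\omega$ as in Appendix A. It has no zeros and has degree at most $d$. The Fubini--Study distance
\[
\vartheta(\lambda,\lambda_0)=\arccos\frac{|p(\lambda)^*p(\lambda_0)|}{\|p(\lambda)\|\,\|p(\lambda_0)\|}
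\]
is a pseudometric on $\mathbb C$. By the Cauchy--Binet formula, $\cos\vartheta$ is the product, over all types, of the cosines of the principal angles between the ranges of $\Gamma_\omega(\lambda)$ and $\Gamma_\omega(\lambda_0)$. Each of these angles is therefore at most $\vartheta$.

A set that comes within $\vartheta$-distance $\varepsilon$ of every point is constructed first. If $\vartheta\equiv0$, one point suffices. Otherwise, consider the nonnegative measure $\mathfrak m=\pi^{-1}\ddb\log\|p\|^2\,dS$, whose mass is at most $d$ by (\ref{eq:degree}). Lelong's inequality takes the form
\begin{equation}
\mathfrak m\{\lambda:\vartheta(\lambda,\lambda_0)<\theta\}\geq\sin^2\theta,\qquad0<\theta<\pi/2 .
\label{eq:lelong}
\end{equation}
To verify it, choose orthonormal coordinates in which $p=\col\{p_1,\tilde p\}$, with $p_1$ scalar and $\tilde p(\lambda_0)=0$. The rational vector $u=\tilde p/p_1$ is nonconstant and vanishes at $\lambda_0$. Up to the point at infinity, the set in (\ref{eq:lelong}) is the subset $\Omega=\{\|u\|<\tan\theta\}$ of the Riemann sphere. On this set, $\ddb\log\|p\|^2=\ddb\log(1+\|u\|^2)$. If $\tan\theta$ is a regular value of $\|u\|$, Green's formula gives
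\[
\mathfrak m(\Omega)=\frac1{4\pi}\oint_{\partial\Omega}\frac{\partial}{\partial n}\log(1+\|u\|^2)
=\frac{\sin^2\theta}{4\pi}\oint_{\partial\Omega}\frac{\partial}{\partial n}\log\|u\|^2\geq\sin^2\theta .
\]
The last step holds because $\log\|u\|^2$ is subharmonic in $\Omega$, and its Laplacian has an atom of mass at least $4\pi$ at $\lambda_0$. Other values of $\theta$ follow by approximation from below.

Take a maximal set of points with pairwise distances at least $\varepsilon$. The open balls of radius $\varepsilon/2$ about them are disjoint. By (\ref{eq:lelong}), their number is at most $d/\sin^2(\varepsilon/2)\leq5d/\varepsilon^2$. By maximality, every point is within $\varepsilon$ of one of them. Let ${\bf\Lambda}_\varepsilon$ consist of the selected points and the roots of $\chi$.

Clearly $\mu\leq\mu_\varepsilon$. It remains to show that $\mu_\varepsilon\leq\mu(\lambda)+\varepsilon$ for every $\lambda$. This is trivial if $\chi(\lambda)=0$ or ${\cal Z}(\lambda)=0$. Otherwise, Lemma \ref{lem:loc}c) gives a unit vector $e$ in the range of $\Gamma(\lambda)$ with $\|Qe\|=\mu(\lambda)$. Choose $\lambda_0\in{\bf\Lambda}_\varepsilon$ with $\vartheta(\lambda,\lambda_0)\leq\varepsilon$. The angle bound holds in every subsystem, so that the projection of $e$ on the range of $\Gamma(\lambda_0)$ has norm at least $\cos\varepsilon$. Its normalization $e_0$ lies in $W{\cal Z}(\lambda_0)$, and $\|e-e_0\|\leq\varepsilon$. Hence $\mu(\lambda_0)\leq\|Qe_0\|\leq\mu(\lambda)+\varepsilon$.\eop

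\section{Proof of Theorem \ref{th:gram}}

The following principle keeps the constants independent of $N$. If two linear maps attached to a type satisfy $\ker L_2\subset\ker L_1$, then $\|L_1\xi\|\leq c\|L_2\xi\|$. Since $\cal L$ is finite, summing squares gives the same inequality for the direct sums over the subsystems. Note also that $\|J\|$, $\|A\|$ and $\|C\|$ are at most $c$, by (\ref{eq:rho}).

\subsection{Proof of (\ref{eq:gram})}

In this subsection, $c$ may also depend on $r$. Denote the sum in (\ref{eq:gram}) by ${\cal E}^2$, and assume that it is finite. By observability, $\sum_jr^{-2j}\|A^jx\|^2<\infty$. Hence $x$ lies in the spectral subspace of $A$ for the eigenvalues of modulus less than $r$, and the series below converges uniformly on $|\lambda|=r$. Let $\|\cdot\|_r$ denote the root mean square over this circle.

\emph{Step 1: an estimate on the circle.} Put $x_0=\chi(A)x$ and $\xi_j=JA^jx_0$ for $j\geq0$. Lemma \ref{lem:loc}a) and the principle above, applied on the space of paths with $\ell+f+1$ terms, give
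\begin{equation}
{\rm dist}(\xi_j,{\cal S})^2\leq c\sum_{s=0}^{\ell+f}\|CA^{j+s}x\|^2 .
\label{eq:near}
\end{equation}
In particular, there is an $\hat x\in\cal R$ with $\|x_0-\hat x\|\leq c\,\cal E$. By Lemma \ref{lem:loc}b), choose a finitely supported path $(\xi_j)_{j<0}$ in $\cal S$ with $G\xi_{-1}=\hat x$. Define $\zeta$ and $a$ by the formulas of Appendix B. As $QWJ=0$, on $|\lambda|=r$ one has
\[
QW\zeta=a,\qquad(\lambda E-G)\zeta=x_0-\hat x,\qquad\frac1{2\pi{\rm i}}\oint E\zeta\,d\lambda=x_0 .
\]
Split $\zeta=\zeta_1+\zeta_2$, with $\zeta_1\in\cal S$ and $\zeta_2\perp\cal S$. Parseval's identity and (\ref{eq:near}) give $\|\zeta_2\|_r\leq c\,\cal E$. Thus $\|(\lambda E-G)\zeta_1\|_r\leq c\,\cal E$.

For each type, $\lambda E-G:{\cal S}\to\cal R$ is onto at every $\lambda$, so that its pseudoinverse is bounded on the circle. Its kernel is the range of $\Upsilon_\omega$. Therefore $e=(I-\Upsilon\Upsilon^\dagger)\zeta$ satisfies $\|e\|_r\leq c\,\cal E$.

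On $|\lambda|\leq r$, one has $\|\Upsilon\|+\|\Psi'\|\leq c$ and $\|\Psi^\dagger\|\leq\|\Gamma^\dagger\|\,\|\Gamma\Psi^\dagger\|\leq c/\mu$. Put $\eta=\Psi^\dagger a$. On the circle, $a=\Psi\Upsilon^\dagger\zeta+QWe$. It follows that $\Pi a=\Pi QWe$ and $\Upsilon\eta-\zeta=\Upsilon\Psi^\dagger QWe-e$. Hence
\begin{equation}
\|\Pi a\|_r\leq c\,{\cal E},\qquad\|\Upsilon\eta-\zeta\|_r\leq c\,{\cal E}/\mu .
\label{eq:circle}
\end{equation}

\emph{Step 2: an estimate in the disc.} The potential $\varphi_r$ is continuous on the closed disc, vanishes on its boundary, and satisfies $\ddb\varphi_r=-\kappa$. Apply Lemmas \ref{lem:curv} and \ref{lem:net} with $\psi=-\varphi_r/\mu^2$, and exponentiate. The function $\|\Pi a\|^2e^{-\varphi_r/\mu^2}$ is then subharmonic, so that its circular means do not exceed its boundary mean $\|\Pi a\|_r^2$. Therefore
\begin{equation}
\int_{|\lambda|<r}\|\Pi a\|^2\,dS\leq c\,e^{\tau(r)/\mu^2}{\cal E}^2 .
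\label{eq:disc}
\end{equation}
By Stokes' formula and (\ref{eq:logdet}),
\[
\frac1{2\pi{\rm i}}\oint E\Upsilon\eta\,d\lambda=\frac1\pi\int_{|\lambda|<r}E\Upsilon\,(\Psi^*\Psi)^{-1}(\Psi')^*\,\Pi a\;dS .
\]
The left side differs from $x_0$ by at most $c\,{\cal E}/\mu$, by (\ref{eq:circle}). The integrand on the right has norm at most $c\mu^{-2}\|\Pi a\|$. The Cauchy--Schwarz inequality and (\ref{eq:disc}) now give
\begin{equation}
\|\chi(A)x\|\leq c\,\mu^{-2}e^{\tau(r)/(2\mu^2)}\,{\cal E}.
\label{eq:filtered}
\end{equation}

\emph{Step 3: removal of $\chi$.} Let $\lambda_0$ be a root of $\chi$, let $\tilde x$ be any state, and put $\Delta=\|(A-\lambda_0I)\tilde x\|+\|C\tilde x\|$. By the principle above, there is a $\xi\in{\cal Z}(\lambda_0)$ with $\|\xi-J\tilde x\|\leq c\Delta$. By A2 and (\ref{eq:angle}),
\[
\|\xi\|\leq c\|W\xi\|\leq c\mu^{-1}\|QW(\xi-J\tilde x)\|\leq c\Delta/\mu .
\]
Thus $\|\tilde x\|\leq c\Delta/\mu$. Applying this successively to the $f$ linear factors of $\chi$ yields
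\[
\|x\|\leq c\mu^{-f}\Big(\|\chi(A)x\|+\sum_{j<f}\|CA^jx\|\Big).
\]
Together with (\ref{eq:filtered}), this proves (\ref{eq:gram}).

\subsection{Proof of a) and b)}

The bound on $\gamma_\infty$ is (\ref{eq:gram}) with $r=1$. Next, let $c_0\geq1$ be a bound for $\|A\|$ and $\|C\|$ depending only on $\cal L$ and $\rho$, and take $r=2c_0$. The terms $j\geq K$ of the sum in (\ref{eq:gram}) total at most $2c_0^24^{-K}\|x\|^2$. With $K=\lceil c/\mu^2\rceil$ and $c$ large enough, they can be absorbed into the left side. Hence
\begin{equation}
\sum_{j<K}\|CA^jx\|^2\geq e^{-cK}\|x\|^2,
\label{eq:finite}
\end{equation}
which completes a).

For b), let $\|x\|=1$, $y(t)=Ce^{tA}x$ and $0<\theta\leq1$. Write $y(\theta Ks)=\sum_ja_js^j$, with $a_j=CA^jx\,(\theta K)^j/j!$. Let $P(s)$ be the sum of the first $2K$ terms. For $j<K$, one has $(\theta K)^j/j!\geq\theta^K$. Hence (\ref{eq:finite}) gives $\sum_{j<K}\|a_j\|\geq(\theta/c)^K$.

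The absolute values of the coefficients of the $k$-th orthonormal Legendre polynomial on $[0,1]$ sum to at most $\sqrt{2k+1}\,6^k$. Expanding $P$ in this basis shows that $\sum_{j<2K}\|a_j\|\leq c^K\|P\|_{L^2(0,1)}$. Thus $\|P\|_{L^2(0,1)}\geq(\theta/c)^K$. On the other hand, for $0\leq s\leq1$,
\[
\|y(\theta Ks)-P(s)\|\leq c_0\,\frac{(c_0\theta K)^{2K}}{(2K)!}\,e^{c_0K}\leq(c\,\theta)^{2K}.
\]
This is at most half the preceding lower bound when $\theta\leq\theta_0$, for some $\theta_0\in(0,1]$ depending only on $\cal L$ and $\rho$. The choice $\theta=\min\{\theta_0,T/K\}$ gives $\gamma_T\geq\frac14\theta K(\theta/c)^{2K}$, which implies b).

\subsection{Proof of c)}

As $\gamma_T\leq c\,e^{cT}$ always holds, $\mu$ may be assumed smaller than any fixed constant. Choose $\lambda$ and a unit vector $\xi\in{\cal Z}(\lambda)$ with $\|QW\xi\|\leq2\mu\|W\|$, and put $x=E\xi$. By (\ref{eq:rho}),
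\[
\|\xi-Jx\|=\left\|(I-\Phi\Azv)^{-1}(I+\Phi\Phi^T)^{1/2}QW\xi\right\|\leq c\mu .
\]
Hence $\|x\|\geq1/c$ and $\|(A-\lambda I)x\|+\|Cx\|\leq c\mu$, and so $|\lambda|\leq c$. The identity
\[
CA^jx=\lambda^jCx+\sum_{s<j}\lambda^{j-1-s}CA^s(A-\lambda I)x
\]
gives $\|CA^jx\|\leq c^{j+1}\mu$, and therefore $\|Ce^{tA}x\|\leq c\,e^{ct}\mu$. Summation or integration over the horizon proves c).\eop

\begin{thebibliography}{99}
\bibitem{zz} T.~Zhou and Y.~Zhou, ``Affine dependence of network observability/controllability on its subsystem parameters and connections,'' arXiv:1902.04440, 2019.
\bibitem{zhou15} T.~Zhou, ``On the controllability and observability of networked dynamic systems,'' \emph{Automatica}, vol.~52, pp.~63--75, 2015.
\bibitem{zhou20} T.~Zhou, ``Regularity/controllability/observability of an NDS with descriptor form subsystems and generalized LFTs,'' \emph{Automatica}, article 109153, 2020; arXiv:1903.06018.
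\bibitem{fh15} P.~A.~Fuhrmann and U.~Helmke, \emph{The Mathematics of Networks of Linear Systems}, Springer, 2015.
\bibitem{eising} R.~Eising, ``Between controllable and uncontrollable,'' \emph{Systems \& Control Letters}, vol.~4, pp.~263--264, 1984.
\bibitem{bl86} D.~L.~Boley and W.-S.~Lu, ``Measuring how far a controllable system is from an uncontrollable one,'' \emph{IEEE Trans. Automatic Control}, vol.~31, pp.~249--251, 1986.
\bibitem{pzb14} F.~Pasqualetti, S.~Zampieri and F.~Bullo, ``Controllability metrics, limitations and algorithms for complex networks,'' \emph{IEEE Trans. Control of Network Systems}, vol.~1, pp.~40--52, 2014.
\bibitem{ols15} A.~Olshevsky, ``Eigenvalue clustering, control energy, and logarithmic capacity,'' arXiv:1511.00205, 2015.
\bibitem{tp21} A.~Tsiamis and G.~J.~Pappas, ``Linear systems can be hard to learn,'' arXiv:2104.01120, 2021.
\bibitem{kmr83} M.~A.~Kaashoek, C.~V.~M.~van der Mee and L.~Rodman, ``Analytic operator functions with compact spectrum, III. Hilbert space case: inverse problem and applications,'' \emph{J. Operator Theory}, vol.~10, pp.~219--250, 1983.
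\bibitem{tak84} K.~Takahashi, ``Exact controllability and spectrum assignment,'' \emph{J. Math. Anal. Appl.}, vol.~104, pp.~537--545, 1984.
\bibitem{tsh01} H.~L.~Trentelman, A.~A.~Stoorvogel and M.~Hautus, \emph{Control Theory for Linear Systems}, Springer, 2001.
\bibitem{qd92} L.~Qiu and E.~J.~Davison, ``Pointwise gap metrics on transfer matrices,'' \emph{IEEE Trans. Automatic Control}, vol.~37, pp.~741--758, 1992.
\bibitem{mh78} C.~Martin and R.~Hermann, ``Applications of algebraic geometry to systems theory: the McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants,'' \emph{SIAM J. Control Optim.}, vol.~16, pp.~743--755, 1978.
\bibitem{tw09} S.~Treil and B.~D.~Wick, ``Analytic projections, the corona problem and geometry of holomorphic vector bundles,'' \emph{J. Amer. Math. Soc.}, vol.~22, pp.~55--76, 2009.
\bibitem{gh78} P.~Griffiths and J.~Harris, \emph{Principles of Algebraic Geometry}, Wiley, 1978.
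\bibitem{bbem90} B.~Beauzamy, E.~Bombieri, P.~Enflo and H.~L.~Montgomery, ``Products of polynomials in many variables,'' \emph{J. Number Theory}, vol.~36, pp.~219--245, 1990.
\end{thebibliography}

\end{document}
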